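# Multiple testing with positively dependent counts: a uniform improvement of the BH procedure for balanced one-sided exact tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study false discovery rate (FDR) control for one-sided binomial tests and Fisher's exact tests that compare two independent groups, when the counts within each group are positively regression dependent. This covers multivariate Poisson counts and Gaussian copulas with nonnegative correlations. We prove that the Benjamini-Hochberg (BH) procedure is conservative, although the p-values themselves need not be positively regression dependent. For groups of equal size and nominal levels below $1/2$, we construct a procedure that always makes every BH rejection and is still conservative non-asymptotically. It recovers the part of the level that BH leaves unused on rare outcomes. For Poisson counts with power-law means and sparse effects, its critical values exceed those of BH by an unbounded factor. In contrast, the Benjamini-Hochberg-Heyse procedure, its adaptive version, and BH after a low-count filter can have FDR arbitrarily close to $1$. For binomial tests with equal group sizes, we determine the exact exponent of the worst-case FDR after filtering as the level tends to $0$.

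## 1 Introduction

Studies of adverse events, genetic variants and viral sequences often compare two groups on a long list of counts while controlling the false discovery rate (FDR). Each comparison is made by a binomial test or Fisher's exact test, whose null distribution is discrete and depends on the total count. Many totals are too small to yield a significant p-value, yet the procedure of Benjamini and Hochberg (1995) (BH) charges for them in full. The counts are also dependent, since one subject may contribute to many of them.

Attempts to recover the lost power fall into three kinds:

- (i) Remove the hypotheses with small totals; see Tarone (1990), Gilbert (2005) and Bourgon et al. (2010).
- (ii) Build the null distributions into the critical values; see the Benjamini-Hochberg-Heyse (BHH) procedure of Heyse (2011) and its modifications in Döhler et al. (2018), one of which uniformly improves BH under independence.
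- (iii) Estimate the proportion of true null hypotheses; see the adaptive BH and adaptive BHH procedures of Chen, Doerge and Heyse (2018).

Much less is known under dependence. Chen, Doerge and Heyse (2018) simulated positively dependent counts and reported either very low power or uncontrolled FDR. Döhler (2018) allows arbitrary dependence, but pays a factor logarithmic in the number of tests and treats the null distributions as fixed, whereas they are functions of the dependent totals. Barber and Samworth (2025) show that averaging null distributions, as BHH does, can inflate the FDR by a logarithmic factor under positive dependence. Generic improvements of FDR procedures, such as those in Solari and Goeman (2017) and Ramdas (2026), are not aimed at small totals. Even for BH, the theorem of Benjamini and Yekutieli (2001) does not apply, because positive dependence of the counts is not inherited by the p-values.

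In this article we treat one-sided tests for two independent groups whose counts are positively regression dependent. We prove that BH is conservative, i.e., that its FDR is at most the nominal level. Our main result, for equal group sizes and levels below $1/2$, is a conservative procedure that contains BH on every data set and can reduce the effective number of tests by an unbounded factor. To our knowledge, it is the first procedure that gains from small totals under such dependence with a non-asymptotic guarantee and no logarithmic penalty. We also show that BHH, adaptive BHH and ordinary filtering have no such guarantee.

Section 2 gives the setting and analyzes the existing procedures. Section 3 presents the new procedure, its conservativeness, and the cost of filtering. Section 4 studies its power, and Section 5 contains a discussion. All proofs are in the appendix.

## 2 Existing procedures under positive dependence

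Let $\boldsymbol\xi_g=(\xi_{1g},\ldots,\xi_{mg})$ be the counts in the treatment group ($g=1$) and the control group ($g=2$). For *Poisson data*, $\xi_{ig}\sim\mathsf{Poisson}(n_g\theta_{ig})$ with $\theta_{ig}>0$. For *binomial data*, $\xi_{ig}\sim\mathsf{Bin}(n_g,\theta_{ig})$ with $0<\theta_{ig}<1$. The sizes $n_g$ are known, and the design is *balanced* if $n_1=n_2=n$. We test $\theta_{i1}\le\theta_{i2}$ against $\theta_{i1}>\theta_{i2}$. Let $I_0$ index the true null hypotheses and set $\pi_0=|I_0|/m$. The FDR of a rejection set $\mathcal R$ is the expectation of $\mathrm{FDP}(\mathcal R)=|\mathcal R\cap I_0|/(|\mathcal R|\vee1)$.

Put $u_g(k)=n_g^k/k!$ for Poisson data and $u_g(k)=\binom{n_g}{k}$ for binomial data, with $u_g(k)=0$ for $k<0$. A *table* is a possible value $(a,b)$ of $(\xi_{i1},\xi_{i2})$, and $c=a+b$ is its *total*. Define
$$
f_c(k)=\frac{u_1(k)u_2(c-k)}{\sum_l u_1(l)u_2(c-l)},\qquad p(a,b)=\sum_{k\ge a}f_{a+b}(k).
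$$
Then $P_i=p(\xi_{i1},\xi_{i2})$ is the one-sided p-value of the binomial test or of Fisher's exact test. Our assumptions are:

- **A0)** The vectors $\boldsymbol\xi_1$ and $\boldsymbol\xi_2$ are independent.
- **A1)** For each $g$, each $i\in I_0$ and each bounded, coordinatewise nondecreasing $\phi$, the function $k\mapsto\mathbb E(\phi(\boldsymbol\xi_g)\mid\xi_{ig}=k)$ is nondecreasing.

A1) is the positive regression dependence (PRDS) condition of Benjamini and Yekutieli (2001), imposed on the counts. It holds in three standard models.

- (i) *Gaussian copulas with nonnegative correlations.* Raising $k$ moves the $i$th latent variable to a higher interval, and the other latent variables have nonnegative regression coefficients on it.
- (ii) *Multivariate Poisson counts* $\xi_{jg}=\sum_{S\ni j}N_{Sg}$, with independent Poisson variables $N_{Sg}$ indexed by subsets $S$. Given $\xi_{ig}=k$, the vector is a sum of $k$ i.i.d. nonnegative vectors and an independent remainder.
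- (iii) *Sums of $n_g$ i.i.d. binary vectors that are PRDS.* Raising $k$ by one replaces a subject without outcome $i$ by a stochastically larger subject with it.

The p-values need not be PRDS. Take balanced Poisson data with $m=2$, $1\in I_0$, $\xi_{21}=\xi_{11}$, and independent control counts. As $\theta_{22}\to0$,
$$
\mathbb P(P_2\le1/16\mid P_1\le x)\to\mathbb P(\xi_{11}\ge4\mid P_1\le x).
$$
We have $p(3,0)=1/8$ and $p(4,1)=3/16$, and every table with p-value in $(1/8,3/16]$ has $a\ge4$. So the limit is strictly larger at $x=3/16$ than at $x=1/8$, which PRDS forbids.

### 2.1 Excessive FDR of the BHH procedure and of filtering

The *step-up rule with slope $w$*, applied to positive values $x_j$, finds the largest $k\ge0$ with $\#\{j:x_j\le kw\}\ge k$ and rejects the $k$ hypotheses with $x_j\le kw$. The BH procedure at level $\alpha\in(0,1)$ applies it to the $P_j$ with slope $\alpha/m$. The *filtered BH procedure with cut-off $r$* keeps the $K$ hypotheses with total at least $r$ and applies it to them with slope $\alpha/K$.

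Let $Q=\sum_jF_j$, where $F_j$ is the distribution function of $P_j$ given its total when $\theta_{j1}=\theta_{j2}$. The BHH procedure makes a rejection whenever $Q(P_{(k)})\le\alpha k$ for some $k<m$, where $P_{(k)}$ is the $k$th smallest p-value. So does the adaptive BHH procedure, which uses a level at least $\alpha$. We need no other property of these two procedures.

**Theorem 1.** *Consider a balanced design satisfying A0), with all $\theta_{ig}=\theta$. Let $\boldsymbol\xi_g$ have an equicorrelated Gaussian copula with correlation $\rho_g$, where $0\le\rho_1\le\rho_2<1$ and $\rho_2>0$. Let $(r,0)$ be a table with $p(r,0)<\alpha$. Then the BHH procedure, the adaptive BHH procedure and the filtered BH procedure with cut-off $r$ each satisfy*
$$
\liminf_{\theta\to0}\ \liminf_{m\to\infty}\ \mathrm{FDR}\ \ge\ 3/8 .
$$
*If $\rho_1<\rho_2$, the left side equals $1$.*

The bound $3/8$ holds even when the two groups have the same joint distribution and the correlation is arbitrarily small, although $m$ must then be very large. The cause is that the latent factors make rare events far more frequent in one group than in the other. Selecting on the total then selects the tables in which this imbalance shows.

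### 2.2 Conservativeness of the BH procedure and its unused level

**Theorem 2.** *Under A0) and A1), the following hold for the BH procedure.*

1. *$\mathrm{FDR}\le\pi_0\alpha$.*
2. *If the design is balanced and $\alpha<1/2$, then*
$$
\mathrm{FDR}\le\frac{\alpha}{m}\sum_{i\in I_0}\mathbb P(\xi_{i1}\ge1).\tag{1}
$$

The first part is proved by conditioning on one total at a time, which yields conditional positive dependence of the kind used by Fithian and Lei (2022).

The second part says that every zero in the treatment group releases a share $\alpha/m$ of the level. It is false conditionally on the total. It holds because the BH threshold cannot be nearly exact at two consecutive totals. Boschloo (1970) exploited the slack from averaging over totals for a single test with a fixed threshold. Here the threshold is random and depends on the table.

## 3 A new procedure that contains the BH procedure

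Fix an integer cut-off $r\ge1$ and define
$$
h(a,b)=\sum_{r\le k\le a}f_{a+b}(k),\qquad \tilde p(a,b)=\frac{p(a,b)}{h(a,b)},
$$
with $\tilde p(a,b)=\infty$ when $a<r$. We call $\tilde P_i=\tilde p(\xi_{i1},\xi_{i2})$ the *adjusted p-value*.

> **Algorithm 1: The supplemented BH procedure**
>
> 1. Let $\mathcal R_0$ be the rejection set of the BH procedure at level $\alpha$.
> 2. Set $Z_g=\#\{j:\xi_{jg}=0\}$ and $K_g=\#\{j:\xi_{jg}\ge r\}$. For a fixed tolerance $\gamma\ge1$, set
> $$w_1=\frac{\alpha Z_1}{m(K_1\vee1)},\qquad w_2=\frac{\alpha Z_2}{\gamma m(K_2+1)}.$$
> 3. Let $\mathcal S$ be the rejection set of the step-up rule with slope $w_2$ applied to the $\tilde P_j$. Set $\mathcal R_1=\mathcal S$ if $w_2\le w_1$, and $\mathcal R_1=\varnothing$ otherwise.
> 4. Reject $\mathcal R_0\cup\mathcal R_1$.

Three ingredients make the construction work.

- The quantity $w_1$ is the slope that can be afforded. It divides the level released by (1) among the $K_1$ outcomes that are not rare.
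- The slope actually used is $w_2$, a forecast of $w_1$ from the control group. Under positive dependence, stronger evidence against one hypothesis comes with larger treatment counts and smaller control counts elsewhere. This lowers $w_1$, which would destroy the monotonicity on which FDR control rests. It raises $w_2$, which preserves that monotonicity.
- The denominator $h$ pays for the selection. It is near $1$ for a table with a small p-value and a total well above $2r$.

### 3.1 Conservativeness of the supplemented BH procedure

**Theorem 3.** *Assume A0) and A1).*

1. *If the design is balanced and $\alpha<1/2$, the supplemented BH procedure rejects every hypothesis that the BH procedure rejects, and its FDR is at most $\alpha$ for all $m$, $r$ and $\gamma$.*
2. *Suppose that Step 1 uses the $\tilde P_j$ in place of the $P_j$, and Step 2 uses $m-K_g$ in place of $Z_g$. Then the FDR is at most $\alpha$ for all group sizes and all $\alpha\in(0,1)$.*

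*Both parts remain true if $w_2$ is any nonnegative, coordinatewise nonincreasing function of $\boldsymbol\xi_2$.*

The version in part 2 releases the shares of all outcomes below the cut-off, but it need not contain the BH rejections. The freedom in $w_2$ allows the forecast to be rescaled for unequal groups or taken from an earlier study.

### 3.2 Choice of the cut-off and necessity of the adjustment

The next result identifies the cut-offs that can be used without adjustment. Let $\mathrm{FDR}^*(\alpha,r)$ be the supremum of the FDR of the filtered BH procedure over all $m$ and all balanced Poisson data satisfying A0) and A1). Let $\mathsf H(x)=-x\log_2x-(1-x)\log_2(1-x)$.

**Theorem 4.** *The following hold for balanced Poisson data.*

1. *Let $c_\alpha=\lceil\log_2(1/\alpha)\rceil$ and $\eta=\mathbb P(\mathsf{Bin}(c_\alpha,1/2)\ge r)-\alpha$. If $\eta\ge e\alpha$, then*
$$
\mathrm{FDR}^*(\alpha,r)\le\frac{e\alpha}{\eta}\log\frac{\eta}{\alpha}.
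$$
2. *Let $c$ be an integer with $c/2\le r<c$. Suppose that a procedure, for every $m$, rejects a hypothesis with table $(c,0)$ whenever all other totals are below $r$. Then for some $m$ and some distribution satisfying A0) and A1),*
$$
\mathrm{FDR}\ge\frac{1}{2e^2c^{3/2}}\binom cr^{-1}\ge\frac{\tilde p(c,0)}{2e^2c^{3/2}} .
$$
3. *If $\alpha\to0$ and $r/\log_2(1/\alpha)\to\kappa\in[0,1)$, then*
$$
\mathrm{FDR}^*(\alpha,r)=\alpha^{\mathsf H(\kappa\vee1/2)+o(1)} .
$$

So ordinary filtering keeps the FDR at $\alpha^{1+o(1)}$ only while the cut-off is at most about half the smallest total that can be significant. By part 2, any procedure that ignores totals below $r$ must treat the table $(c,0)$ as having p-value at least $\tilde p(c,0)$, up to a factor polynomial in $c$. This can be exponentially larger than $p(c,0)=2^{-c}$.

In Algorithm 1 we therefore suggest taking $r$ somewhat below half the smallest total at which additional discoveries are expected. The tolerance $\gamma$ should exceed the anticipated ratio $K_1Z_2/\{(K_2+1)Z_1\}$. Poor choices cost neither FDR control nor any BH rejection.

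## 4 Power of the new procedure

We compare the new procedure with the filtered BH procedure in a model whose outcome frequencies follow a power law.

**Theorem 5.** *Fix $\beta>0$, $\gamma>1$ and $\alpha<1/2$. Consider a sequence of balanced Poisson models satisfying A0), with any dependence within the groups. Let the control means be $\Lambda j^{-\beta}$ for $1\le j\le m$, and put $\nu=(\Lambda/r)^{1/\beta}$. Assume that $r\to\infty$, $\nu\to\infty$ and $\Lambda m^{-\beta}\to0$, and that the treatment means differ from the control means at only $o(\nu)$ indices. Then:*

1. *$\nu w_2\to\alpha/\gamma$ in probability, and $\mathbb P(w_2\le w_1)\to1$.*
2. *For each fixed $\alpha'<\alpha/(\gamma+\alpha)$, with probability tending to $1$, the supplemented BH procedure at level $\alpha$ makes every rejection of the filtered BH procedure at level $\alpha'$ with cut-off $s=\lceil2r+r^{2/3}\rceil$.*

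The effective number of tests thus falls from $m$ to $\gamma\nu$, and $m/\nu$ may diverge arbitrarily fast. Since $\gamma$ can be close to $1$, nearly all of the benefit of filtering is retained.

For a numerical illustration, take balanced Poisson data with $m=20000$, $\alpha=0.05$, $r=2$ and $\gamma=1.2$. Suppose that $Z_1=Z_2=19000$, $K_2=299$ and $K_1\le360$. Then the check in Step 3 is passed, and $w_2\approx1.32\times10^{-4}$, against $\alpha/m=2.5\times10^{-6}$. The table $(13,0)$ has adjusted p-value $1/8178$ and is rejected without help from other discoveries. To do the same, the BH procedure needs the table $(19,0)$.

## 5 Discussion

For one-sided exact tests under A0) and A1), the BH procedure is conservative. In balanced designs at levels below $1/2$, it can be uniformly improved by spending the level that it leaves unused. If A1) holds for every index, one can also run Algorithm 1 at level $\alpha/2$ in each direction. This controls the expected proportion of false directional claims at $\alpha$, since the FDP of a union is at most the sum of the FDPs.

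Our results do not cover BH applied to two-sided p-values, which can fail even for correlated Gaussian tests (Dobriban, 2026). The new procedure gains from rare outcomes only. It does not estimate $\pi_0$ or use the gaps in the supports of the other p-values, and its supplement is lost when the check in Step 3 fails. Our power comparison is asymptotic, and we have not run simulations. A uniform improvement for unbalanced designs remains open.

## Appendix A: Proofs

Call a function of the data *monotone* if it is nondecreasing in each treatment count and nonincreasing in each control count. We first prove two lemmas and then the theorems.

### A.1 Two lemmas

**Lemma A.1.** *Both $p(a,b)$ and $\tilde p(a,b)$ are nonincreasing in $a$ and nondecreasing in $b$.*

*Proof.* For an integer $d$, put
$$
\delta_d=\frac{u_1(a+d)\,u_2(b-d)}{u_1(a)\,u_2(b)} .
$$
The ratio $u_g(k+1)/u_g(k)$ is nonincreasing on the support of $u_g$. Hence, for $d\ge0$, $\delta_d$ is nonincreasing in $a$ and nondecreasing in $b$. For $d\le0$ the reverse holds. The claims follow from
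$$
\frac1{p}=1+\frac{\sum_{d<0}\delta_d}{\sum_{d\ge0}\delta_d},\qquad
\frac1{\tilde p}=\frac{\sum_{d\le0}\mathbf 1\{a+d\ge r\}\,\delta_d}{\sum_{d\ge0}\delta_d}.\qquad\square
$$

The next lemma gives three dependency control inequalities in the style of Blanchard and Roquain (2008). In the second, $w$ and $R$ move in opposite directions.

**Lemma A.2.** *Assume A0) and A1), and let $i\in I_0$. Let $R$ be monotone with values in $\{1,\ldots,m\}$, let $t>0$, and let $w$ be a nonnegative, coordinatewise nonincreasing function of $\boldsymbol\xi_1$. Then*
$$
\mathbb E\,\frac{\mathbf 1\{P_i\le tR\}}{R}\le t,\tag{A.1}
$$
$$
\mathbb E\,\frac{\mathbf 1\{\tilde P_i\le wR\}}{R}\le\mathbb E\big(w\,\mathbf 1\{\xi_{i1}\ge r\}\big).\tag{A.2}
$$
*If the design is balanced and $tm<1/2$, then*
$$
\mathbb E\,\frac{\mathbf 1\{P_i\le tR\}}{R}\le t\,\mathbb P(\xi_{i1}\ge1).\tag{A.3}
$$

*Proof.* **Step 1: coupling.** A stochastically nondecreasing sequence of distributions on $\mathbb R^m$ can be realized by an almost surely nondecreasing sequence of random vectors (Kamae et al., 1977). So by A1) there are vectors $X_g(0)\le X_g(1)\le\cdots$ such that $X_g(k)$ has the distribution of $\boldsymbol\xi_g$ given $\xi_{ig}=k$.

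Take the two sequences independent of each other and of a copy $(A,B)$ of $(\xi_{i1},\xi_{i2})$. By A0), $(X_1(A),X_2(B))$ has the distribution of the data, and its $i$th table is $(A,B)$. We condition on both sequences from now on. Then $R=R(a,b)$ is a deterministic monotone function of the table, and $w=w(a)$ is nonincreasing.

**Step 2: proof of (A.1) and (A.2).** Write $\mathbb P_c$ and $\mathbb E_c$ for conditioning on $A+B=c$. The probability $\mathbb P_c(A=k)$ is proportional to $f_c(k)\psi^k$, where $\psi\le1$ is the rate ratio or the odds ratio. We have $\psi^{k-a}\le1$ for $k\ge a$ and $\psi^{k-a}\ge1$ for $k\le a$. Therefore
$$
\mathbb P_c(A\ge a)\le p(a,c-a),\qquad
\mathbb P_c(A\ge a)\le\tilde p(a,c-a)\,\mathbb P_c(r\le A\le a),
$$
the latter for $a\ge r$.

Let $a$ be the least value with $\tilde p(a,c-a)\le w(a)R(a,c-a)$. If there is none, this total contributes nothing to the left side of (A.2). Otherwise, since $k\mapsto R(k,c-k)$ is nondecreasing,
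$$
\mathbb E_c\frac{\mathbf 1\{\tilde p(A,B)\le wR\}}{R}
\le\frac{\mathbb P_c(A\ge a)}{R(a,c-a)}
\le w(a)\,\mathbb P_c(r\le A\le a)
\le\mathbb E_c\big(w(A)\mathbf 1\{A\ge r\}\big).
$$
Averaging proves (A.2). The same argument, with the least $a$ such that $p(a,c-a)\le tR(a,c-a)$, bounds the conditional expectation in (A.1) by $t$.

**Step 3: reduction of (A.3) to $\theta_{i1}=\theta_{i2}$.** Let $F$ and $G$ be the distribution functions of $A$ and $B$, so that $G\le F$. Take a copy $B'$ of $A$ and a uniform variable $U$, with $A$, $B'$ and $U$ independent. Put
$$
\chi(b)=G^{-1}\big(F(b-1)+U\{F(b)-F(b-1)\}\big).
$$
Then $\chi$ is nondecreasing, $\chi(b)\ge b$, and $\chi(B')$ is distributed as $B$. Given $U$, the function $T(a,b)=tR(a,\chi(b))$ is monotone with values in $(0,1/2)$. Also $p(a,\chi(b))\ge p(a,b)$ by Lemma A.1.

It therefore suffices to prove the following for i.i.d. $A,B$ and any such $T$. With
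$$
\mu_c=\mathbb P(A+B=c),\qquad v_c=\mathbb E_c\frac{\mathbf 1\{p(A,B)\le T(A,B)\}}{T(A,B)},
$$
we have
$$
\mathbb P(A=0)\le\sum_c\mu_c(1-v_c).\tag{A.4}
$$
The argument of Step 2 gives $v_c\le1$. Call a table *rejected* if $p\le T$ there. By the symmetry of $f_c$, a table with $a\le b+1$ has $p\ge1/2$. So every rejected table has $a\ge b+2$, and $v_0=v_1=0$.

**Step 4: consecutive totals.** Call a total $c$ *slack* if $1-v_c\ge3/(c+5)$, and *tight* otherwise. We show that two consecutive totals cannot both be tight.

Order the tables with these two totals by $a-b$. Each step in this order raises $a$ or lowers $b$, so $T$ is nondecreasing along it. If no table is rejected, both totals are slack. Otherwise let $(a,b)$ be the first rejected table, and write $p=p(a,b)$ and $f=f_{a+b}(a)$. Let $c'$ be the other total, and let $p'$ be the $f_{c'}$-probability of the tables with total $c'$ that come after $(a,b)$. On those tables $T\ge p$, so
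$$
v_{c'}\le p'/p .
$$

We claim that $p'\le p-f/2$.

- If $c'=a+b+1$, a draw from $f_{c'}$ is obtained by adding an event to a draw from $f_{a+b}$. From the table $(a,b)$, the new event falls in the control group with probability $1/2$ for Poisson data and $(n-b)/(2n-a-b)\ge1/2$ for binomial data. The later tables are those with treatment count at least $a+1$. So $p'$ equals $p$ minus $f$ times this probability.
- If $c'=a+b-1$, a draw from $f_{c'}$ is obtained by deleting a uniformly chosen event. The later tables are those with treatment count at least $a$. So $p'=p-fa/(a+b)$.

This proves the claim. Next, for $k\ge a$ in the support of $f_{a+b}$,
$$
\frac{f_{a+b}(k+1)}{f_{a+b}(k)}\le\frac{a+b-k}{k+1}\le\frac{b}{b+3}.
$$
The first inequality is an equality for Poisson data. For binomial data the ratio has the extra factor $(n-k)/(n-a-b+k+1)\le1$. Summing a geometric series gives $p\le f(b+3)/3$. Since $2b+2\le a+b\le c'+1$,
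$$
1-v_{c'}\ge\frac{f}{2p}\ge\frac3{2b+6}\ge\frac3{c'+5}.
$$
Thus $c'$ is slack.

**Step 5: proof of (A.4).** We have $\mathbb P(A=0)=\sum_c\mu_cf_c(0)$ and $f_c(0)\le2^{-c}$. Let $c$ be tight with $f_c(0)>0$. Then $c\ge2$, and $c\le n$ for binomial data. The ratio $\mu_{c-1}\mu_{c+1}/\mu_c^2$ equals
$$
\frac c{c+1}\quad\text{for Poisson data},\qquad
\frac c{c+1}\cdot\frac{2n-c}{2n-c+1}\quad\text{for binomial data}.
$$
In both cases it is at least $4/9$, so $\mu_c\le\frac34(\mu_{c-1}+\mu_{c+1})$.

By Step 4, both neighbors of $c$ are slack. Transferring each tight term to its neighbors gives $\mathbb P(A=0)\le\sum_{c\text{ slack}}\mu_c\varepsilon_c$, where
$$
\varepsilon_c=2^{-c}+\tfrac34\,2^{-(c-1)}\mathbf 1\{c\ge3\}+\tfrac34\,2^{-(c+1)}\mathbf 1\{c\ge1\}.
$$
Now $\varepsilon_0=1$ and $\varepsilon_1=11/16$, while $v_0=v_1=0$. Further, $\varepsilon_2=11/32<3/7$, and $\varepsilon_c=\frac{23}8\,2^{-c}<3/(c+5)$ for $c\ge3$. Hence $\varepsilon_c\le1-v_c$ for every slack $c$. This proves (A.4), and with it (A.3). $\square$

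### A.2 Proof of Theorem 1

Write the latent variables of group $g$ as $\sqrt{\rho_g}\,Y_g+\sqrt{1-\rho_g}\,\epsilon_{jg}$, with all $Y_g$ and $\epsilon_{jg}$ independent standard normal. Given $(Y_1,Y_2)$, the tables are i.i.d. Put $\ell=\log(1/\theta)$ and $\sigma_g(k)=\mathbb P(\xi_{jg}\ge k\mid Y_g)$.

For $1\le k\le r$, we have $\mathbb P(\xi_{jg}\ge k)\sim u_g(k)\theta^k$ as $\theta\to0$. So the latent threshold $z_k$ for this event satisfies $z_k^2=2k\ell+O(\log\ell)$. The normal tail estimate gives, for fixed $Y_g$ and $0\le k\le r$,
$$
\log\sigma_g(k)=\frac{-k\ell+\sqrt{2k\ell\rho_g}\,Y_g}{1-\rho_g}+O(\log\ell).
$$

For $1\le b\le r$, let $D_b=\log\{\sigma_1(r-b)\sigma_2(b)/\sigma_1(r)\}$. If $\rho_1<\rho_2$, the leading term of $D_b$ is a negative multiple of $\ell$, so $D_b\to-\infty$ for all $(Y_1,Y_2)$. If $\rho_1=\rho_2=\rho$, then
$$
D_b=\frac{\sqrt{2\ell\rho}}{1-\rho}\Big\{\sqrt b\,Y_2-\big(\sqrt r-\sqrt{r-b}\big)Y_1\Big\}+O(\log\ell).
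$$
Since $0<\sqrt r-\sqrt{r-b}\le\sqrt b$, we get $D_b\to-\infty$ on the event $\{Y_2<\min(0,Y_1)\}$, which has probability $3/8$.

Let $K$ count the tables with total at least $r$, and let $N$ count those among them with control count $0$. Given $(Y_1,Y_2)$, a table is counted in $N$ with probability $\sigma_1(r)\{1-\sigma_2(1)\}$. It is counted in $K-N$ with probability at most $\sum_{b=1}^r\sigma_1(r-b)\sigma_2(b)$. By the law of large numbers, $\lim_{m\to\infty}N/K$ exists, and it tends to $1$ as $\theta\to0$ wherever all $D_b\to-\infty$.

Put $q=p(r,0)<\alpha$, and suppose that $N\ge1$ and $qK\le\alpha N$. The $N$ tables have p-values at most $q$, so the filtered BH procedure makes a rejection. A total $c<r$ has smallest p-value $p(c,0)>q$, so $Q(q)\le qK$. With $k=\#\{j:P_j\le q\}\ge N$, we obtain $Q(P_{(k)})\le\alpha k$. Almost surely $k<m$ for large $m$, so both BHH procedures make a rejection too.

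All null hypotheses are true, so the FDR is the probability of a rejection. Fatou's lemma completes the proof. $\square$

### A.3 Proof of Theorem 2

Let $\mathcal R_0$ be the BH rejection set and $R=|\mathcal R_0|\vee1$. By Lemma A.1, $R$ is monotone. Moreover,
$$
\mathrm{FDP}(\mathcal R_0)\le\sum_{i\in I_0}\frac{\mathbf 1\{P_i\le\alpha R/m\}}{R}.
$$
The two parts follow from (A.1) and (A.3) with $t=\alpha/m$. $\square$

### A.4 Proof of Theorem 3

The number of step-up rejections is nondecreasing in the slope and nonincreasing in each input value. Since $w_2$ is a nonincreasing function of $\boldsymbol\xi_2$, Lemma A.1 shows that $R=|\mathcal S|\vee1$ is monotone. Also, $w_1$ is a nonincreasing function of $\boldsymbol\xi_1$.

If $i\in\mathcal R_1$, then $|\mathcal R_1|=R$ and $\tilde P_i\le w_2R\le w_1R$. So (A.2) gives
$$
\mathbb E\,\mathrm{FDP}(\mathcal R_1)
\le\sum_{i\in I_0}\mathbb E\big(w_1\mathbf 1\{\xi_{i1}\ge r\}\big)
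\le\mathbb E(w_1K_1)\le\frac\alpha m\,\mathbb EZ_1 .\tag{A.5}
$$
By (1), $\mathbb E\,\mathrm{FDP}(\mathcal R_0)\le\frac\alpha m\,\mathbb E(m-Z_1)$. Since
$$
\mathrm{FDP}(\mathcal R_0\cup\mathcal R_1)\le\mathrm{FDP}(\mathcal R_0)+\mathrm{FDP}(\mathcal R_1),
$$
the FDR is at most $\alpha$. The procedure contains $\mathcal R_0$ by construction. This proves part 1.

In part 2, (A.5) holds with $m-K_1$ in place of $Z_1$. Applying (A.2) with $w=\alpha/m$ and $R=|\mathcal R_0|\vee1$ gives $\mathbb E\,\mathrm{FDP}(\mathcal R_0)\le\frac\alpha m\,\mathbb EK_1$. The two bounds again add up to $\alpha$. $\square$

### A.5 Proof of Theorem 4

**Part 1.** We first prove a Simes-type inequality, and then pass to the FDR by the linking argument of Su (2018). For $x>0$, let $E_x$ be the event that $K_1\ge1$ and, for some integer $v\ge1$, at least $v$ true null hypotheses have $\tilde P_i\le xv/K_1$. We claim that
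$$
\mathbb P(E_x)\le ex.\tag{A.6}
$$

For $y>0$, let $\mathcal S_y$ be the result of the step-up rule with slope $x/y$ applied to $(\tilde P_i)_{i\in I_0}$. Apply (A.2) with $R=|\mathcal S_y|\vee1$ and $w=(x/y)\mathbf 1\{K_1\le ey\}$, and sum over $I_0$. This gives
$$
\mathbb P(\mathcal S_y\ne\varnothing,\ K_1\le ey)\le\frac xy\,\mathbb E\big(K_1\mathbf 1\{K_1\le ey\}\big).
$$
On $E_x$, the event on the left occurs for all $y\in[K_1/e,K_1]$. Integrating both sides against $dy/y$ proves (A.6).

Now let the filtered BH procedure retain $K\ge K_1$ hypotheses and reject $L$ of them, $V$ falsely. A rejected table has p-value at most $\alpha$, hence total at least $c_\alpha$, hence $h\ge\eta>0$. In particular $K_1\ge1$, and every rejected hypothesis has $\tilde P_i\le\alpha L/(\eta K_1)$. So $V/(L\vee1)>z$ implies $E_{\alpha/(\eta z)}$. Therefore
$$
\mathrm{FDR}\le\int_0^1\min\Big\{1,\frac{e\alpha}{\eta z}\Big\}\,dz=\frac{e\alpha}\eta\log\frac\eta\alpha .
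$$

**Part 2.** Put $\lambda=c-r$, so that $1\le\lambda\le r$. Let $\varphi$ be the $\mathsf{Poisson}(\lambda)$ mass function and $\tau=\sum_{k\ge r}\varphi(k)$. Take $m=\lfloor1/\tau\rfloor$. Let the treatment counts be independent $\mathsf{Poisson}(\lambda)$ variables, and let all control counts equal one further such variable. Then A0) and A1) hold, and all null hypotheses are true.

The procedure makes a rejection when the control counts are $0$, one treatment count is $c$, and the others are below $r$. This event has probability
$$
e^{-\lambda}m\,\varphi(c)(1-\tau)^{m-1}\ge\frac{e^{-\lambda}\varphi(c)}{2e\tau}.
$$
A geometric series gives $\tau\le(r+1)\varphi(r)\le c\,\varphi(r)$. By the bound $\lambda!\le e\sqrt\lambda\,(\lambda/e)^\lambda$,
$$
\frac{e^{-\lambda}\varphi(c)}{\varphi(r)}=\frac{e^{-\lambda}\lambda^\lambda}{\lambda!}\binom cr^{-1}\ge\frac1{e\sqrt c}\binom cr^{-1}.
$$
This proves the first inequality. The second follows from $\tilde p(c,0)=1/\sum_{k\ge r}\binom ck$.

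**Part 3.** Take $c=c_\alpha$. By Stirling's formula,
$$
\mathbb P(\mathsf{Bin}(c,1/2)\ge r)=\alpha^{1-\mathsf H(\kappa\vee1/2)+o(1)}.
$$
Since $\kappa<1$, this is of larger order than $\alpha$. So part 1 gives the upper bound.

When $r\ge c/2$, part 2 applies to the filtered BH procedure, because $2^{-c}\le\alpha$. It gives the lower bound, since $\binom cr=2^{c\mathsf H(\kappa)+o(c)}$. When $r<c/2$, take $m=1$ and both means equal to $c/2$. The table $(c,0)$ is rejected and has probability at least $2^{-c}/(e\sqrt c)=\alpha^{1+o(1)}$. $\square$

### A.6 Proof of Theorem 5

Let $\omega\in\{1,2\}$, and let $k\sim\omega r$ be an integer. Let $N$ be the number of $j\le m$ with $X_j\ge k$, where the $X_j$ are arbitrarily dependent Poisson variables with means $\omega\Lambda j^{-\beta}$.

If $\Gamma_k$ is a standard gamma variable with shape $k$, then $\mathbb P(X_j\ge k)=\mathbb P(\Gamma_k\le\omega\Lambda j^{-\beta})$. Hence
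$$
\mathbb EN\le\mathbb E(\omega\Lambda/\Gamma_k)^{1/\beta}\sim(\omega\Lambda/k)^{1/\beta}\sim\nu .
$$
Fix $\epsilon\in(0,1)$, and note that $\nu=o(m)$. For $j\le(1-\epsilon)\nu$, the mean of $X_j$ is at least $\omega r(1-\epsilon)^{-\beta}$. By Chebyshev's inequality, $\mathbb P(X_j\ge k)\to1$ uniformly over these $j$. Thus $\mathbb E(1-N/\nu)_+\to0$. Together with the bound on $\mathbb EN$, this gives $N/\nu\to1$ in $L^1$.

Changing $o(\nu)$ of the variables does not affect this limit. So $K_1/\nu$, $K_2/\nu$ and $K/\nu$ tend to $1$ in probability, where $K$ counts the totals that are at least $s$. Moreover, for every $\epsilon>0$,
$$
\mathbb E(1-Z_g/m)\le\epsilon+\Lambda(\epsilon m)^{-\beta}+o(1),
$$
so $Z_g/m\to1$ in probability. Therefore $\nu w_1\to\alpha$ and $\nu w_2\to\alpha/\gamma$, which proves part 1.

Suppose that the filtered BH procedure at level $\alpha'$ rejects $L\ge1$ hypotheses. Each has $P_j\le\alpha'L/K\le\alpha'$ and total at least $s$. Its table therefore satisfies
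$$
h\ge1-\alpha'-\mathbb P(\mathsf{Bin}(s,1/2)<r)=1-\alpha'-o(1).
$$
The condition on $\alpha'$ is equivalent to $\alpha'/(1-\alpha')<\alpha/\gamma$. So, with probability tending to $1$, all these hypotheses have $\tilde P_j\le Lw_2$, and $w_2\le w_1$. They then belong to $\mathcal S=\mathcal R_1$. $\square$

## References

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Boschloo, R. D. (1970). Raised conditional level of significance for the 2×2-table when testing the equality of two probabilities. *Statist. Neerlandica* 24, 1–9.

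Bourgon, R., Gentleman, R. and Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. *Proc. Natl. Acad. Sci. USA* 107, 9546–9551.

Chen, X., Doerge, R. W. and Heyse, J. F. (2018). Multiple testing with discrete data: proportion of true null hypotheses and two adaptive FDR procedures. *Biom. J.* 60, 761–779. arXiv:1410.4274.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Döhler, S. (2018). A discrete modification of the Benjamini–Yekutieli procedure. *Econom. Stat.* 5, 137–147.

Döhler, S., Durand, G. and Roquain, E. (2018). New FDR bounds for discrete and heterogeneous tests. *Electron. J. Stat.* 12, 1867–1900.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

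Gilbert, P. B. (2005). A modified false discovery rate multiple-comparisons procedure for discrete data, applied to human immunodeficiency virus genetics. *J. R. Stat. Soc. C* 54, 143–158.

Heyse, J. F. (2011). A false discovery rate procedure for categorical data. In *Recent Advances in Biostatistics*, 43–58. World Scientific.

Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probab.* 5, 899–912.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

Solari, A. and Goeman, J. J. (2017). Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. *Biom. J.* 59, 776–780.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

Tarone, R. E. (1990). A modified Bonferroni method for discrete data. *Biometrics* 46, 515–522.
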